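# Spatial Median Fits Recover the Innovations of Finite-Rank Functional ARIMA Models with Bounded Total Error, Whatever Their Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functional ARMA models, possibly with unit roots, fitted by minimizing the sum of the norms of the residuals. The operators act through a fixed finite-dimensional subspace, so vector ARMA models are included. We assume a non-explosive autoregressive part, uniformly invertible moving average parts, and iid innovations that are not concentrated on a line. We prove that the squared distances between residuals and innovations, summed over the whole sample, remain bounded in probability. No moment, tail, symmetry or density condition is needed. The implied rates of estimation adapt to both the tails and the persistence of the series. They cannot be improved for vector autoregressions whose innovations have a log-density of bounded curvature. Given one inverse moment, we also find the limit law of the spherical autocorrelations of the residuals in two cases. The spherical white noise test is asymptotically conservative for identifiable autoregressions. It is asymptotically exact for ARMA models in which every nonzero linear combination of the innovation scores has infinite variance.

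## 1 Introduction

Curves recorded in sequence, such as daily profiles of electricity prices, are commonly described by linear models in a Hilbert space; see Bosq (2000) and Horváth and Kokoszka (2012). Such models are built in the same way as their scalar counterparts. One fits a candidate, computes its residuals, and asks whether they resemble a white noise.

Price curves often have very heavy tails, which makes covariance-based diagnostics unreliable. For this reason Yeh, Rice and Dubin (2022) introduced the *spherical autocorrelation*, the mean inner product of lagged curves after they are centred at their spatial median and scaled to unit norm. They proved a central limit theorem for it under iid sampling, with no positive moments. They then used the resulting test to choose among seasonal autoregressive and SARIMA models by applying it to residuals.

Their theory does not cover this last step, because residuals are not iid. Nor is it enough to estimate the model at rate $n^{-1/2}$. If the data have tail index $\alpha<1$, about $n^{1-\alpha/2}$ observations exceed $\sqrt n$. A coefficient error of order $n^{-1/2}$ can then alter far more than $\sqrt n$ of the residual directions. Least squares may even diverge (Section 3). A moment-free residual analysis therefore calls for an estimator whose precision grows with the tails, without knowing them.

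We show that the regression analogue of the spatial median has this property. Consider an ARMA model whose operators act through finitely many fixed scores. Suppose that it has no explosive roots, that the moving average parts considered are uniformly invertible, and that the iid innovations $\varepsilon_t$ are not concentrated on a line. Then the residuals $\hat r_t$ that minimize $\sum_t\|r_t\|$ satisfy
$$\sum_{t=1}^n\|\hat r_t-\varepsilon_t\|^2=O_P(1).\tag{1}$$
This is the order of the error in estimating a single Gaussian mean. It holds for stationary, integrated, seasonally integrated and cointegrated series alike. The innovations may have different tails in different directions, lie in no domain of attraction, or lack even a logarithmic moment. For identifiable models we deduce rates of estimation and consistent model selection. With one inverse moment we obtain a spherical version of the theorem of Box and Pierce (1970), for autoregressions and for ARMA models with infinite variance in all score directions.

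The main obstacle is that, in this generality, the design matrix need not have any deterministic normalization or weak limit. We replace these by a random normalizer that depends on the innovations only through their unordered values, and show that it is comparable to the design matrix with constants free of the innovation law. A second obstacle is that a few observations may carry most of the leverage, so that the criterion need not be approximately quadratic.

Several lines of work are related. Yohai and Maronna (1977) proved $\sqrt n$-consistency of least squares in stationary scalar autoregressions with symmetric innovations having a logarithmic moment. Faster rates for scalar M-estimators are due to Davis, Knight and Liu (1992) and Davis (1996) in the stationary case, and to Knight (1989) and Sohrabi and Zarepour (2015) under unit roots. These assume a stable domain of attraction, and the multivariate results of She and Ling (2020) and Barigozzi, Cavaliere and Trapani (2021) likewise rest on a tail index. Self-weighting (Ling, 2005; Zhu and Ling, 2015) yields Gaussian limits and sign-based diagnostics for stationary models, but gives up the faster rates. Finite-sample bounds for least squares are available for Gaussian systems with unit roots (Simchowitz et al., 2018) and for stable systems with more than two moments (Yang and Shin, 2026). Residual tests were developed by Lin and McLeod (2008) for scalar stable innovations, and by Zhang (2016) and Kim, Kokoszka and Rice (2024) for functional models. The last two papers impose moment conditions but, unlike this one, allow operators of infinite rank.

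Our proofs borrow three ideas. Conditioning on the unordered sample goes back to Wald and Wolfowitz (1943), and was used for infinite-variance series by Cavaliere, Georgiev and Taylor (2016). The quadratic-form recursion in Lemma 3 is that of Lai and Wei (1982). Characteristic polynomials were used to bound design matrices from below by Lai and Wei (1985).

Section 2 defines the estimator and states the results. Section 3 discusses implementation and gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2 Problem statement and methodology

Let $\mathbb H$ be a real separable Hilbert space, such as $L^2[0,1]$. We write $S(x)=x/\|x\|$ for the spatial sign, with $S(0)=0$. The Hilbert–Schmidt norm is $\|\cdot\|_2$, and $\preceq$ is the positive semidefinite order.

### 2.1 Definition of the model and of the spatial median fit

Fix a subspace $\mathbb H_0$ of finite dimension $J$, and let $\pi:\mathbb H\to\mathbb R^J$ give the *scores* of a curve in an orthonormal basis of $\mathbb H_0$. We observe $X_{1-p},\dots,X_n$, where
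$$X_t=m+\sum_{j=1}^p\Phi_jX_{t-j}+\varepsilon_t+\sum_{j=1}^q\Theta_j\varepsilon_{t-j},\qquad t\ge1.\tag{2}$$
The operators $\Phi_j,\Theta_j$ vanish on $\mathbb H_0^\perp$ and have arbitrary ranges. The innovations $\{\varepsilon_t\}_{t\in\mathbb Z}$ are iid in $\mathbb H$. The initial curves and $\{\varepsilon_t\}_{t\le0}$ are jointly independent of $\{\varepsilon_t\}_{t\ge1}$. Taking $\mathbb H_0=\mathbb H=\mathbb R^J$ gives the general vector ARMA model, which covers curves recorded on a fixed grid.

**Assumption 1.** The law of $\varepsilon_0$ is not concentrated on a line, and its spatial median is $0$.

The second requirement only fixes the meaning of $m$.

**Assumption 2.** $\det(I_J-\sum_jw^j\pi\Phi_j\pi^*)\ne0$ for all complex $w$ with $|w|<1$.

Roots on the unit circle are allowed, with any location and multiplicity.

Write $\vartheta=(m,\Phi_1,\dots,\Theta_q)$. For a candidate $\vartheta'$ of the same form, define residuals by $r_t(\vartheta')=0$ for $t\le0$ and
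$$r_t(\vartheta')=X_t-m'-\sum_j\Phi_j'X_{t-j}-\sum_j\Theta_j'r_{t-j}(\vartheta'),\qquad t\ge1.$$
The candidates range over a set $\mathcal P$ containing $\vartheta$.

**Assumption 3.** There are $K\ge1$ and $\gamma\in(0,1)$ such that, for all $\vartheta'\in\mathcal P$, $\|\Theta'_j\|\le K$ and the coefficients of $(I+\sum_j\Theta_j'w^j)^{-1}=\sum_{j\ge0}\Psi_j'w^j$ satisfy $\|\Psi_j'\|\le K\gamma^j$.

This is vacuous when $q=0$. The set $\mathcal P$ is otherwise arbitrary, and may impose seasonal, diagonal or rank restrictions.

**Definition 1.** Let $L_n(\vartheta')=\sum_{t=1}^n\|r_t(\vartheta')\|$. A *spatial median fit* is any $\hat\vartheta\in\mathcal P$ with $L_n(\hat\vartheta)\le\inf_{\mathcal P}L_n+O_P(1)$. Its residuals are $\hat r_t=r_t(\hat\vartheta)$.

For fixed regressors, this is the least distances criterion studied by Bai, Chen, Miao and Rao (1990).

### 2.2 Recovery of the innovations

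Put $d=1+J(p+q)$, and let $x_t\in\mathbb R^d$ stack
$$1,\ \pi X_{t-1},\dots,\pi X_{t-p},\ \pi\varepsilon_{t-1},\dots,\pi\varepsilon_{t-q}.$$
Viewing $\vartheta$ as an operator from $\mathbb R^d$ to $\mathbb H$, we have
$$X_t=\vartheta x_t+\varepsilon_t,\qquad x_{t+1}=Ax_t+\xi_t,\qquad t\ge1.\tag{3}$$
Here $\xi_t$ has $\pi\varepsilon_t$ in the lag-one blocks and zeros elsewhere. The eigenvalues of $A$ are $1$, possibly $0$, and those of the autoregressive companion matrix. Under Assumption 2 they lie in the closed unit disc. With $\bar\xi_n$ the mean of $\xi_1,\dots,\xi_n$, define
$$G_n=\sum_{t=1}^nx_tx_t^\top,\qquad V_n=\sum_{t=1}^n(\xi_t-\bar\xi_n)(\xi_t-\bar\xi_n)^\top,\qquad\Lambda_n=\sum_{j=0}^{n-1}A^jV_n(A^j)^\top.$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\eta>0$. There are positive constants $c,C,n_0$, depending only on $\eta,d,K,\gamma$ and the law of $\varepsilon_0$, such that the following holds for $n\ge n_0$. With probability at least $1-\eta$, simultaneously for all $\vartheta'\in\mathcal P$,*
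$$L_n(\vartheta')-\sum_{t=1}^n\|\varepsilon_t\|\ \ge\ c\Big(\sum_{t=1}^n\|r_t(\vartheta')-\varepsilon_t\|^2\Big)^{1/2}+c\,\big\|(\vartheta'-\vartheta)(G_n+\Lambda_n)^{1/2}\big\|_2-C.\tag{4}$$
*Consequently every spatial median fit satisfies (1) and*
$$\big\|(\hat\vartheta-\vartheta)(G_n+\Lambda_n)^{1/2}\big\|_2=O_P(1).\tag{5}$$

The inequality is global, although $L_n$ is generally not convex when $q>0$. Its constants do not depend on $\vartheta$ or on the initial curves, so it covers roots that approach the unit circle with $n$. It also holds for overparametrized models. To draw conclusions about individual operators we add an identifiability condition.

**Assumption 4.** If $v^\top A^j\xi_0$ is almost surely constant for every $j\ge0$, then $v$ is a multiple of the first coordinate vector.

For $q=0$ this holds whenever $\pi\varepsilon_0$ is not concentrated on an affine hyperplane. Indeed, for $j<p$, $A^j\xi_0$ has $\pi\varepsilon_0$ in the block of lag $j+1$ and zeros in later blocks.

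**Corollary 1.** *Suppose Assumptions 1–4 hold.*

*(i) The errors $\hat\Phi_j-\Phi_j$ and $\hat\Theta_j-\Theta_j$ are $O_P(n^{-1/2})$.*

*(ii) Let $\mathcal P_1,\dots,\mathcal P_k\subset\mathcal P$. Suppose that at least one contains $\vartheta$, and that in each of the others the operators $(\Phi'_j,\Theta'_j)$ are, as a tuple, bounded away from the true ones. If $\omega_n\to\infty$ and $\omega_n=o(\sqrt n)$, then with probability tending to one $\inf_{\mathcal P_l}L_n+l\omega_n$ is minimized at the first $l$ with $\vartheta\in\mathcal P_l$.*

In (ii), "the others" are the sets not containing $\vartheta$. The result applies, for example, to the order or the cointegration rank of an autoregression.

Part (i) is only the worst case of (5), which gives each $\langle u,\vartheta v\rangle$, $\|u\|=1$, the accuracy $(v^\top G_n^{-1}v)^{1/2}$. For smooth laws, no estimator has a better order of accuracy, even if the law is known.

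**Proposition 1.** *Let $\mathbb H=\mathbb H_0$ and $q=0$, and let the initial values be fixed. Suppose $\varepsilon_0$ has a positive $C^2$ density $f$ with $\nabla^2\log f\succeq-\beta I$. Draw $\vartheta$ uniformly from an open ball of parameters satisfying Assumption 2. Then for every unit $u\in\mathbb H$, nonzero $v\in\mathbb R^d$, $c>0$ and estimator $T_n$,*
$$\limsup_{n\to\infty}P\big(|T_n-\langle u,\vartheta v\rangle|\le c\,(v^\top G_n^{-1}v)^{1/2}\big)\le c\,e^{\beta/2}.$$

The density condition holds for Gaussian laws, for multivariate $t$ laws with any degrees of freedom, and for independent $t$ coordinates with unequal degrees of freedom.

### 2.3 Inference for the spherical autocorrelations of the residuals

Let $S_t=S(\varepsilon_t)$ and $C_P=\mathbb E\,S_0\otimes S_0$, and define
$$\hat\rho_h=\frac1n\sum_{t=1}^{n-h}\langle S(\hat r_t),S(\hat r_{t+h})\rangle,\qquad\hat C_P=\frac1n\sum_{t=1}^nS(\hat r_t)\otimes S(\hat r_t).$$
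For fixed $H$, put $\hat R_H=(\hat\rho_1,\dots,\hat\rho_H)^\top$. The *spherical portmanteau test* compares $n\sum_{h\le H}\hat\rho_h^2/\|\hat C_P\|_2^2$ with a $\chi^2(H)$ quantile.

**Assumption 5.** $\mathbb E\|\varepsilon_0\|^{-1}<\infty$.

This is weaker than the second inverse moment assumed by Yeh, Rice and Dubin for iid data.

Estimation affects $\hat\rho_h$ only through combinations of regressors that are stable and have finite variance. Call $v\in\mathbb R^d$ *tame* if $\sum_{j\ge0}\operatorname{Var}(v^\top A^j\xi_0)<\infty$, and for such $v$ set
$$y_t(v)=\sum_{j\ge1}\big(v^\top A^{j-1}\xi_{t-j}-\mathbb E[v^\top A^{j-1}\xi_0]\big).$$
For an autoregression using the lags in $\mathcal L\subset\{1,\dots,p\}$, let $\mathcal U\subset\mathbb R^d$ be spanned by the coordinates of the intercept and of those lags. Choose tame $v_l\in\mathcal U$ such that the $y_0(v_l)$ form an orthonormal basis of $\{y_0(v):v\in\mathcal U\text{ tame}\}$, and put
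$$Z_{t,h}=\sum_ly_t(v_l)\,\mathbb E[y_0(v_l)S_{-h}],\qquad\Omega_{hk}=\mathbb E\langle Z_{0,h},C_PZ_{0,k}\rangle.$$
To estimate $\Omega$, let $\hat Z_{t,h}$ be the least squares fitted values of $S(\hat r_{t-h})$ on the regressors of the model, and set $\hat\Omega_{hk}=n^{-1}\sum_t\langle\hat Z_{t,h},\hat C_P\hat Z_{t,k}\rangle$.

**Theorem 2.** *Suppose Assumptions 1–3 and 5 hold. Then $\|\hat C_P-C_P\|_2\to0$ in probability, and the following hold.*

*(a) If every nonzero linear combination of the coordinates of $\pi\varepsilon_0$ has infinite variance, then for every spatial median fit*
$$\sqrt n\,\hat R_H\xrightarrow{D}\mathcal N_H\big(0,\|C_P\|_2^2\,I_H\big).$$

*(b) Let $q=0$, let Assumption 4 hold, and let $\mathcal P$ consist of all parameters with $\Phi_j'=0$ for $j\notin\mathcal L$. If $\hat\vartheta$ minimizes $L_n$ over $\mathcal P$, then $\hat\Omega\to\Omega$ in probability and*
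$$\sqrt n\,\hat R_H\xrightarrow{D}\mathcal N_H\big(0,\|C_P\|_2^2\,I_H-\Omega\big).$$

In case (a), the spherical portmanteau test has asymptotically exact size, with no correction for the fit. In case (b), $\Omega\succeq0$, so its asymptotic size never exceeds the nominal level, whatever the tails and unit roots. The same is true of the bands $\pm z_{1-\alpha/2}\|\hat C_P\|_2/\sqrt n$. In case (b) the intercept is free, so $0$ is a sample spatial median of the residuals and $\hat\rho_h$ is exactly the statistic of Yeh, Rice and Dubin.

## 3 Implementation and examples

For autoregressions, minimizing $L_n$ is a convex problem with no tuning parameter. Sharper critical values in Theorem 2(b) may be simulated from the estimated covariance $\|\hat C_P\|_2^2I_H-\hat\Omega$. This requires neither a tail index nor a unit root pretest.

**Example 1 (rates).** Let $J=p=1$, $q=0$ and $\phi=\pi\Phi_1\pi^*\in[-1,1]$, with $\pi\varepsilon_0$ non-degenerate. Identifying $V_n$ with its only nonzero entry, (5) gives
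$$\hat\Phi_1-\Phi_1=O_P\Big(\big(V_n\textstyle\sum_{j<n}\phi^{2j}\big)^{-1/2}\Big).$$
This one formula contains the four classical rates:

| | $\lvert\phi\rvert<1$ | $\lvert\phi\rvert=1$ |
|---|---|---|
| $\pi\varepsilon_0$ has finite variance | $n^{-1/2}$ | $n^{-1}$ |
| $\pi\varepsilon_0$ is $\alpha$-stable, $\alpha<2$ | $n^{-1/\alpha}$ | $n^{-1/2-1/\alpha}$ |

**Example 2 (least squares).** Let $X_t=\varepsilon_t\in\mathbb R^2$ have independent coordinates, the first symmetric $\alpha$-stable with $\alpha<1$ and the second standard normal. Given the second coordinates, the least squares slope of $X_{t,1}$ on $X_{t-1,2}$ is stable with scale of order $n^{1/\alpha-1}$, so it diverges. The spatial median fit of the same model is $\sqrt n$-consistent.

**Example 3 (real-valued series).** Assumption 1 fails on the line. It is restored by appending to each observation an independent coordinate $\pm\tau$, $\tau>0$, with equal probabilities, which the parameters are not allowed to affect. Theorem 1 therefore holds for the criterion $\sum_t(\tau^2+r_t^2)^{1/2}$ and every non-degenerate scalar innovation law, centred accordingly.

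## 4 Conclusion

Within model (2), minimizing the sum of the residual norms recovers the innovations with bounded total error, without any condition on their tails. For identifiable autoregressions this yields estimation, model selection and, given one inverse moment, a valid spherical residual test.

The results require iid innovations and a subspace $\mathbb H_0$ that is fixed in advance. We have not treated operators of infinite rank or estimated principal components. Nor have we found the residual limit law for moving average models with finite-variance score directions, although Theorem 1 covers those models.

## Appendix: Technical details and proofs

Sums over $t$ run from $1$ to $n$ unless indicated otherwise, and $C$ may change from line to line. Negative powers of singular matrices are Moore–Penrose powers.

Fix $\eta\in(0,1)$, and put $\delta=\eta/(16d)$ and $N=n+\lceil\delta n\rceil$. Let $\mathcal E$ be generated by the initial curves, $\{\varepsilon_t\}_{t\le0}$, and the empirical measure of $\varepsilon_1,\dots,\varepsilon_N$. Write $\mathbb E_*=\mathbb E[\,\cdot\mid\mathcal E]$. Given $\mathcal E$, the first $N$ innovations are a uniformly random ordering of known values, so $\mathbb E_*$ is a finite average.

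Let $\mathcal G_t=\mathcal E\vee\sigma(\varepsilon_1,\dots,\varepsilon_t)$, and call $w_t$ *predictable* if it is $\mathcal G_{t-1}$-measurable. For $t\le n$ and any function $f$, possibly depending on $\mathcal E$,
$$\mathbb E[f(\varepsilon_t)\mid\mathcal G_{t-1}]=\frac1{N-t+1}\sum_{s=t}^Nf(\varepsilon_s),\qquad N-t+1\ge\delta n.\tag{S1}$$
The extra $N-n$ innovations are included to keep this denominator large.

Let $e_s=\xi_s-\bar\xi_N$ and $V=V_N$. Then $\mathbb E_*e_s=0$, $\mathbb E_*e_se_s^\top=V/N$, and $\mathbb E_*e_se_{s'}^\top=-V/(N(N-1))$ for $s\ne s'$. Hence, for $\mathcal E$-measurable matrices $B_s$ with sum $B$,
$$\mathbb E_*\Big(\sum_sB_se_s\Big)\Big(\sum_sB_se_s\Big)^\top=\frac{\sum_sB_sVB_s^\top}{N-1}-\frac{BVB^\top}{N(N-1)}\preceq\frac1n\sum_sB_sVB_s^\top.\tag{S2}$$
Put $\bar x_t=\mathbb E_*x_t$, so that $x_t=\bar x_t+\sum_{1\le s<t}A^{t-1-s}e_s$. Define
$$M_k=\sum_{j=0}^{k-1}A^jV(A^j)^\top,\qquad M=\sum_t\bar x_t\bar x_t^\top+M_n,\qquad z_t=M^{-1/2}x_t.$$
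The matrix $M$ is $\mathcal E$-measurable, so $z_t$ is predictable. By (S2),
$$\mathbb E_*\sum_t(x_t-\bar x_t)(x_t-\bar x_t)^\top\preceq M_n,\qquad\mathbb E_*G_n\preceq M,\qquad\mathbb E_*\sum_tz_tz_t^\top\preceq I.\tag{S3}$$
In particular $x_t=M^{1/2}z_t$ almost surely. Also $\Lambda_n\preceq M$, because $V_n\preceq V$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Under Assumption 2 there are $c>0$ and $n_0$, depending only on $d$ and $\eta$, such that $P(G_n\succeq cM)\ge1-2\eta$ for $n\ge n_0$.*

*Proof.* Let $k_0=\lfloor\delta^3n/(d(d+1))\rfloor$, $k=dk_0$ and $\ell=(d+1)k\le\delta^3n$. Take $n$ so large that $k_0\ge1$.

*Step 1: filtering to a short moving average.* Write
$$(1-w)\det(I-wA^k)=\sum_{i=0}^{d+1}c_iw^i.$$
Then $c_0=1$, and $\sum_i|c_i|\le2^{d+1}$ because the eigenvalues of $A$ have modulus at most one. For $\ell<t\le n$ put $u_t=\sum_ic_ix_{t-ik}$. The triangle inequality gives
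$$\sum_{\ell<t\le n}u_tu_t^\top\preceq4^{d+1}G_n.\tag{S4}$$

By the Cayley–Hamilton theorem, $\sum_ic_iA^{j-ik}=0$ for $j\ge\ell$. The same holds for $\left(\begin{smallmatrix}A&\bar\xi_N\\0&1\end{smallmatrix}\right)$, which maps $(\bar x_t,1)$ to $(\bar x_{t+1},1)$. Thus the filter annihilates $\bar x_t$, and
$$u_t=\sum_{j=0}^{\ell-1}D_je_{t-1-j},\qquad D_j=\sum_{i:\,ik\le j}c_iA^{j-ik}.$$
Since $D_j=A^j$ for $j<k$, the matrix $M'=\sum_{j<\ell}D_jVD_j^\top$ satisfies $M'\succeq M_k$.

*Step 2: concentration.* Let $W=(M')^{-1/2}$, and set $D_j=0$ outside $0\le j<\ell$. For $e\in\mathbb R^d$, let $B_s(e)$ be the matrix with columns $WD_{t-1-s}e$, $t\in\mathbb Z$. The seminorm $|e|_B=\|B_s(e)\|_2$ does not depend on $s$, and
$$\sum_{s\le N}B_s(e_s)B_s(e_s)^\top=WM'W,\qquad\sum_{s\le N}|e_s|_B^2\le d.$$
The columns of $Y=\sum_{s\le n}B_s(e_s)$ with $\ell<t\le n$ are the vectors $Wu_t$. There are at most $2\ell$ other nonzero columns, and by (S2) each has expected squared norm at most $d/n$. Moreover,
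$$YY^\top=WM'W-\sum_{n<s\le N}B_s(e_s)B_s(e_s)^\top+R+R^\top,$$
where
$$R=\sum_{s\le n}Y_sB_s(e_s)^\top,\qquad Y_s=\sum_{\max(0,s-\ell)<s'<s}B_{s'}(e_{s'}).$$
The sum over $n<s\le N$ has expected trace at most $d(N-n)/N\le2d\delta$.

To bound $R$, note that $Y_s$ is predictable, and let $\mu_s=\mathbb E[e_s\mid\mathcal G_{s-1}]$. By (S1) and (S2),
$$\mathbb E\|Y_s\|_2^2\le\frac{\ell d}n,\qquad\mathbb E\big[|e_s|_B^2\mid\mathcal G_{s-1}\big]\le\frac d{\delta n},\qquad\mathbb E|\mu_s|_B^2\le\frac d{\delta n^2}.$$
Split $e_s=(e_s-\mu_s)+\mu_s$. Use orthogonality of martingale differences for the first part, and the Cauchy–Schwarz inequality for the second. Each contributes at most $d\sqrt{\ell/(\delta n)}\le d\delta$ to $\mathbb E\|R\|_2$. Altogether,
$$\mathbb E\Big\|W\Big(\sum_{\ell<t\le n}u_tu_t^\top-M'\Big)W\Big\|_2\le2d\delta^3+2d\delta+4d\delta\le\eta/2.$$
The $u_t$ lie in the range of $M'$. Hence $\sum u_tu_t^\top\succeq M'/2$ with probability at least $1-\eta$, and then (S4) gives $M_k\preceq CG_n$.

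*Step 3: passing from $M_k$ to $M$.* For $v\in\mathbb R^d$ let $\nu_i=\|M_{k_0}^{1/2}(A^{ik_0})^\top v\|$. Then $v^\top M_kv=\sum_{0\le i<d}\nu_i^2$ and $v^\top M_nv\le\sum_{0\le i\le n/k_0}\nu_i^2$. The Cayley–Hamilton theorem for $A^{k_0}$ gives $\nu_i\le2^d\max(\nu_{i-1},\dots,\nu_{i-d})$ for $i\ge d$. Since $n/k_0\le2d(d+1)\delta^{-3}$, it follows that $M_n\preceq CM_k$.

By (S3) and Markov's inequality, $\sum_t(x_t-\bar x_t)(x_t-\bar x_t)^\top\preceq(d/\eta)M_n$ with probability at least $1-\eta$. On both events, $M_n\preceq CG_n$ and
$$\sum_t\bar x_t\bar x_t^\top\preceq2G_n+(2d/\eta)M_n\preceq CG_n.\qquad\square$$

**Lemma 2.** *Let $f$ be a fixed Hilbert space valued function with $\|f\|\le1$ and $\mathbb Ef(\varepsilon_0)=0$, and put $\bar f_t=\mathbb E[f(\varepsilon_t)\mid\mathcal G_{t-1}]$. Then $\mathbb E\sum_t\|\bar f_t\|^2\le1/\delta$. For predictable Hilbert space valued $w_t$,*
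$$\mathbb E\Big\|\sum_tf(\varepsilon_t)\otimes w_t\Big\|_2\le(1+\delta^{-1/2})\Big(\mathbb E\sum_t\|w_t\|^2\Big)^{1/2}.$$

*Proof.* By (S1), $\bar f_t$ is an average of at least $\delta n$ centred iid terms, which gives the first bound. For the second, the terms $(f(\varepsilon_t)-\bar f_t)\otimes w_t$ are martingale differences, and $\sum_t\bar f_t\otimes w_t$ is bounded by the Cauchy–Schwarz inequality. $\square$

To treat all moving average parameters at once, set $z_t=0$ for $t\le0$ and
$$\zeta_t=(\gamma^{j/2}z_{t-j})_{j\ge0}\in\ell^2(\mathbb R^d).$$
These vectors are predictable, and $\mathbb E_*\sum_t\|\zeta_t\|^2\le d_\gamma:=d/(1-\gamma)$. For a Hilbert–Schmidt operator $\Gamma:\ell^2(\mathbb R^d)\to\mathbb H$, let
$$F(\Gamma)=\sum_t\big(\|\varepsilon_t-\Gamma\zeta_t\|-\|\varepsilon_t\|\big).$$

**Lemma 3.** *Let Assumption 1 hold and let $a\in(0,1]$. There is a constant $C$, depending only on $a,\eta,d,\gamma$ and the law of $\varepsilon_0$, such that with probability at least $1-5\eta$ we have $\sum_t\|\zeta_t\|^2\le C$ and*
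$$F(\Gamma)\ge\tfrac a4\|\Gamma\|_2-C\quad\text{for all }\Gamma\text{ with }\sum_t\|\Gamma\zeta_t\|^2\ge a^2\|\Gamma\|_2^2.$$

*Proof.* Since $0$ is the spatial median, $\|\mathbb ES(\varepsilon_0)\|\le P(\varepsilon_0=0)$ (Kemperman, 1987). In this proof we redefine $S(0)$, as a vector of norm at most one, so that $\mathbb ES_t=0$.

For a threshold $\theta>0$, to be chosen below, let
$$\mathcal B=\{t:\|\zeta_t\|>\theta\},\qquad w_t=\zeta_t\mathbb 1\{t\notin\mathcal B\},\qquad\sigma(\Gamma)^2=\sum_t\|\Gamma w_t\|^2.$$
With probability at least $1-\eta$, $\sum_t\|\zeta_t\|^2\le C_1:=d_\gamma/\eta$, and then $|\mathcal B|\le C_1/\theta^2$. We need three further bounds. The constants $C_2$ and $C_3$ in the first two do not depend on $\theta$.

*The linear term.* Let $\bar S_t=\mathbb E[S_t\mid\mathcal G_{t-1}]$. For $\lambda>0$ put
$$T_t=\sum_{s\le t}(S_s-\bar S_s)\otimes w_s,\qquad W_t=\lambda I+\sum_{s\le t}w_s\otimes w_s.$$
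Because $W_t\succeq W_{t-1}$,
$$\|T_tW_t^{-1/2}\|_2^2\le\|T_{t-1}W_{t-1}^{-1/2}\|_2^2+2\langle S_t-\bar S_t,T_{t-1}W_t^{-1}w_t\rangle+\|S_t-\bar S_t\|^2\langle w_t,W_t^{-1}w_t\rangle.$$
The middle term has conditional mean zero, and the conditional variance of $S_t$ is at most one. Only finitely many coordinates are involved, and $\langle w_t,W_t^{-1}w_t\rangle\le\log\det(W_t/\lambda)-\log\det(W_{t-1}/\lambda)$. The inequalities of Hadamard and Jensen, with (S3), now give
$$\mathbb E\|T_nW_n^{-1/2}\|_2^2\le\mathbb E\log\det(W_n/\lambda)\le k_\lambda:=d\sum_{j\ge0}\log(1+\gamma^j/\lambda).$$
By dominated convergence, $\lambda k_\lambda\to0$ as $\lambda\to0$. Fix $\lambda$ with $\lambda k_\lambda/\eta\le a^2/16$. We have
$$\Big|\sum_t\langle S_t,\Gamma w_t\rangle\Big|\le\|T_nW_n^{-1/2}\|_2\big(\sigma(\Gamma)+\sqrt\lambda\,\|\Gamma\|_2\big)+\Big(\sum_t\|\bar S_t\|^2\Big)^{1/2}\sigma(\Gamma).$$
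By Lemma 2 and Markov's inequality, with probability at least $1-2\eta$,
$$\Big|\sum_t\langle S_t,\Gamma w_t\rangle\Big|\le C_2\,\sigma(\Gamma)+\tfrac a4\|\Gamma\|_2\quad\text{for all }\Gamma.\tag{S5}$$

*Curvature.* The function $\beta_t(y)=\|\varepsilon_t-y\|-\|\varepsilon_t\|+\langle S_t,y\rangle$ is convex and nonnegative, and vanishes at $0$. For unit $s$ and $b\ne0$, we have $\|b\|-\langle s,b\rangle\ge(\|b\|^2-\langle s,b\rangle^2)/(2\|b\|)$. Taking $b=\varepsilon_t-y$ shows that, for $\|y\|\le1$,
$$\beta_t(y)\ge\langle y,Q_ty\rangle,\qquad Q_t=\alpha_t(I-S_t\otimes S_t),\qquad\alpha_t=\frac{\mathbb 1\{\varepsilon_t\ne0\}}{2+2\|\varepsilon_t\|}.$$
The positive operator $\mathbb E[\alpha_0S_0\otimes S_0]$ has trace $\mathbb E\alpha_0$ and, by Assumption 1, rank at least two. Hence $\mathbb EQ_0\succeq\kappa I$ for some $\kappa>0$.

Apply Lemma 2 to the centred versions of $\alpha_t$ and $\alpha_tS_t\otimes S_t$, with the predictable factors $w_t\otimes w_t$. Since $\mathbb E\sum_t\|w_t\|^4\le\theta^2d_\gamma$, both tensor sums have expected norm at most $C\theta$. Pair them with $\Gamma^*\Gamma$ and $\Gamma\otimes\Gamma$ respectively, whose norms are at most $\|\Gamma\|_2^2$. This gives, with probability at least $1-\eta$,
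$$\sum_t\langle\Gamma w_t,Q_t\Gamma w_t\rangle\ge\kappa\,\sigma(\Gamma)^2-C_3\theta\|\Gamma\|_2^2\quad\text{for all }\Gamma.\tag{S6}$$
Now put $\sigma_0=\min\{a/2,a/(4C_2)\}$, and fix $\theta$ so small that
$$\kappa\sigma_0^2/\theta\ge C_3+C_2\sigma_0+a/2.\tag{S7}$$

*High leverage points.* The event $\{t\in\mathcal B\}$ is predictable, and $\mathbb E_*|\mathcal B|\le d_\gamma/\theta^2$. By (S1),
$$P\big(\|\varepsilon_t\|>L\text{ for some }t\in\mathcal B\big)\le\frac{d_\gamma}{\theta^2}\,\frac N{\delta n}\,P(\|\varepsilon_0\|>L).$$
This is at most $\eta$ for large $L$. We may thus assume $\sum_{t\in\mathcal B}\|\varepsilon_t\|\le C_4$.

*Combining the bounds.* Let $\Gamma$ be as in the statement, with $\|\Gamma\|_2=1$. Write $\sigma=\sigma(\Gamma)$, and let $b\ge1/\theta$. By the triangle inequality, the times in $\mathcal B$ contribute at least $b(a^2-\sigma^2)_+^{1/2}-2C_4$ to $F(b\Gamma)$. At the other times, convexity gives
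$$\beta_t(b\Gamma w_t)\ge b\theta\,\beta_t(\Gamma w_t/\theta)\ge(b/\theta)\langle\Gamma w_t,Q_t\Gamma w_t\rangle.$$
With (S5) and (S6), we obtain
$$\frac{F(b\Gamma)+2C_4}b\ge(a^2-\sigma^2)_+^{1/2}+\Big(\frac{\kappa\sigma^2}\theta-C_3\Big)_+-C_2\sigma-\frac a4.$$
If $\sigma\le\sigma_0$, the right side is at least $(\sqrt3/2-1/2)a\ge a/4$. If $\sigma>\sigma_0$, it is at least $a/4$ by (S7).

Finally, for $0\le b<1/\theta$, (S5) and $\beta_t\ge0$ give $F(b\Gamma)\ge-2C_4-(C_2\sqrt{C_1}+1)/\theta$. This case is absorbed into $C$. $\square$

*Proof of Theorem 1.* Let $\vartheta'\in\mathcal P$, $\Delta=\vartheta'-\vartheta$ and $b_t=\varepsilon_t-r_t(\vartheta')$. By (3), $b_t+\sum_j\Theta_j'b_{t-j}=\Delta x_t$ for $t\ge1$, while $b_t=\varepsilon_t$ for $t\le0$. By Assumption 3,
$$b_t=g_t+\iota_t,\qquad g_t=\sum_{j=0}^{t-1}\Psi_j'\Delta x_{t-j},\qquad\|\iota_t\|\le C\gamma^t\sum_{j=0}^{q-1}\|\varepsilon_{-j}\|.\tag{S8}$$
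We work on the events of Lemmas 1 and 3, and on an event of probability at least $1-\eta$ where the last sum is bounded by a constant.

We have $g_t=\Gamma\zeta_t$ for $\Gamma=(\gamma^{-j/2}\Psi_j'\Delta M^{1/2})_{j\ge0}$. Also $\Delta x_t=g_t+\sum_j\Theta'_jg_{t-j}$, with $g_t=0$ for $t\le0$. Since $\Psi_0'=I$, Lemma 1 gives
$$\|\Delta M^{1/2}\|_2^2\le\|\Gamma\|_2^2\le\frac{K^2}{1-\gamma}\|\Delta M^{1/2}\|_2^2\le C\sum_t\|\Delta x_t\|^2\le C(1+qK)^2\sum_t\|\Gamma\zeta_t\|^2.$$
So Lemma 3 applies with one non-random $a$ for all $\vartheta'\in\mathcal P$, and
$$L_n(\vartheta')-\sum_t\|\varepsilon_t\|\ge F(\Gamma)-\sum_t\|\iota_t\|\ge\tfrac a4\|\Gamma\|_2-C.\tag{S9}$$
The bound $\sum_t\|\zeta_t\|^2\le C$ implies $G_n+\Lambda_n\preceq CM$ and $(\sum_t\|b_t\|^2)^{1/2}\le C(1+\|\Gamma\|_2)$. This proves (4) with probability at least $1-8\eta$, and we may replace $\eta$ by $\eta/8$.

Taking $\Delta=0$ in (S8) gives $L_n(\vartheta)=\sum_t\|\varepsilon_t\|+O_P(1)$. Hence (1) and (5) follow from (4). $\square$

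### A.2 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* We have $V_n/n=(2n^2)^{-1}\sum_{s,t}(\xi_s-\xi_t)(\xi_s-\xi_t)^\top$. Retaining the terms with $\|\xi_s\|,\|\xi_t\|\le L$ gives a lower bound that converges almost surely to a matrix $V^{(L)}$. By Assumption 4, for large $L$ the kernel of $\sum_{j\le L}A^jV^{(L)}(A^j)^\top$ is the first coordinate axis. The first coordinate of every $A^j\xi_t$ is zero. Therefore, for some $c>0$, almost surely for all large $n$,
$$\Lambda_n\succeq cn\operatorname{diag}(0,1,\dots,1).\tag{S10}$$
Part (i) follows from (5).

For (ii), by (4), $\inf_{\mathcal P_l}L_n-\sum_t\|\varepsilon_t\|$ is $O_P(1)$ if $\vartheta\in\mathcal P_l$. Otherwise, by (4) and (S10), its ratio to $\omega_n$ tends to infinity in probability. $\square$

*Proof of Proposition 1.* First, $\lambda_{\min}(G_n)\to\infty$ almost surely. Otherwise, by monotonicity and compactness, some unit vector $w$ has $\sup_nw^\top G_nw<\infty$. By Lemma 1, $G_n\succeq n^{-1/2}\Lambda_n$ infinitely often, almost surely. So (S10) forces $w$ to lie on the first axis, where $w^\top G_nw=n$, a contradiction.

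Let $s_n^2=v^\top G_n^{-1}v$, and define $\Delta x=(v^\top G_n^{-1}x/s_n)u$. Then $\sum_t\|\Delta x_t\|^2=1$, $\langle u,\Delta v\rangle=s_n$, and $\|\Delta\|_2\le\lambda_{\min}(G_n)^{-1/2}\to0$.

Condition on the data, and on the line $\{\vartheta_0+s\Delta\}$ that contains $\vartheta$. Along this line the log-likelihood $l(s)$ satisfies $l''\ge-\beta$, so
$$\int_{-1}^1e^{l(s+a)-l(s)}\,da\ge e^{-\beta/2}\int_{-1}^1e^{l'(s)a}\,da\ge2e^{-\beta/2}.$$
Thus the conditional density of $s$ is at most $e^{\beta/2}/2$ at points farther than $\|\Delta\|_2$ from the boundary of the ball. The parameter $\vartheta$ is such a point with probability tending to one. The event in the statement confines $s$ to an interval of length $2c$, which gives the bound. $\square$

### A.3 Proof of Theorem 2

For a subspace $\mathcal U\subset\mathbb R^d$, let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(v^\top x_t)_{t\le n}:v\in\mathcal U\}$. It acts coordinatewise on $\mathbb H^n$.

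**Lemma 4.** *Let Assumption 2 hold. Let $f_t=f(\{\varepsilon_{t+j}\}_{j\in\mathbb Z})\in\mathbb H$ be centred and square integrable, with $\mathbb E[y_0(v)f_0]=0$ for every tame $v\in\mathcal U$. Then $\|\Pi(f_1,\dots,f_n)\|=o_P(\sqrt n)$.*

*Proof.* Since $\Pi$ is a contraction, truncating a basis expansion reduces the claim to real $f_t$. By Lemma 1, and because $\eta$ is arbitrary, it suffices to show that $n^{-1}\sum_tf_tv^\top x_t\to0$ in probability, uniformly over
$$\mathcal U_n=\{v\in\mathcal U:v^\top Mv\le n\}.$$

Given $\epsilon>0$, choose a stationary sequence $f'_t$ with $\mathbb E(f_t-f_t')^2\le\epsilon^2$, of the following form. It is a finite linear combination of products $\prod_{j\in I}\varphi_j(\varepsilon_{t+j})$, where $\emptyset\ne I\subset\{-l,\dots,l\}$ and the $\varphi_j$ are bounded and centred. Such combinations are dense among centred square integrable variables. By (S3), replacing $f_t$ by $f_t'$ changes the supremum by at most $\epsilon\sqrt d$ in expectation. Restricting the sum to $l<t\le n-l$ changes it by $O_P(n^{-1/2})$.

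Write
$$x_t=\tilde x_t+\sum_{j=1}^lA^{j-1}e_{t-j}.$$
Then $\tilde x_t$ is $\mathcal G_{t-l-1}$-measurable, and $\mathbb E_*\sum_t\tilde x_t\tilde x_t^\top\preceq M$ by (S2). Applying Lemma 2 to the latest factor of each product gives $\sum_tf_t'M^{-1/2}\tilde x_t=O_P(1)$. So $\tilde x_t$ contributes $O_P(n^{-1/2})$. It remains to show that, almost surely,
$$\limsup_{n\to\infty}\ \sup_{v\in\mathcal U_n}\Big|\sum_{j=1}^l\frac1n\sum_{l<t\le n-l}f_t'\,v^\top A^{j-1}e_{t-j}\Big|\le\epsilon.\tag{S11}$$

Fix a sample path on which the ergodic theorem holds for the countably many bounded functions used below. Take any $v_n\in\mathcal U_n$ along any subsequence. Regard $g_{n,j}(\xi)=v_n^\top A^{j-1}(\xi-\bar\xi_N)$ as an affine function on the affine hull of the support of $\xi_0$. Then
$$\sum_{j=1}^n\frac1n\sum_{s\le N}g_{n,j}(\xi_s)^2=\frac{v_n^\top M_nv_n}n\le1.\tag{S12}$$
For large $L\in\mathbb N$, the form $g\mapsto\mathbb E[g(\xi_0)^2;\|\xi_0\|\le L]$ is positive definite on this finite-dimensional space of functions. By (S12), each sequence $(g_{n,j})_n$ is therefore bounded. Along a further subsequence, $g_{n,j}\to g_j$ for all $j$. Truncating (S12) at $L$ and letting $L\to\infty$ gives $\sum_j\mathbb Eg_j(\xi_0)^2\le1$.

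Modulo constants, the sequences of functions $(v^\top A^{j-1}\xi)_{j\ge1}$, $v\in\mathcal U$, form a finite-dimensional space, which is closed under termwise convergence. Hence there is one $v\in\mathcal U$ such that $g_j(\xi)-v^\top A^{j-1}\xi$ is constant for every $j$. This $v$ is tame, with $\mathbb Ey_0(v)^2\le1$.

By (S12) and the Cauchy–Schwarz inequality, the terms with $\|\xi_{t-j}\|>L$ contribute asymptotically at most $\|f'\|_\infty P(\|\xi_0\|>L)^{1/2}$ to the $j$th average in (S11). The remaining terms obey the ergodic theorem. Letting $L\to\infty$, the sum in (S11), evaluated at $v_n$, converges to
$$\sum_{j\le l}\mathbb E[f_0'g_j(\xi_{-j})]=\mathbb E[f_0'y_0(v)]=\mathbb E[(f_0'-f_0)y_0(v)].$$
This has modulus at most $\epsilon$, which proves (S11). $\square$

*Proof of Theorem 2.* Assumption 5 excludes an atom at $0$, so $\mathbb ES_t=0$. In case (a), take $\mathcal U=\mathbb R^d$ and $Z_{t,h}=0$. Every $y_t(v)$ vanishes in that case, because $v^\top A^j\xi_0$ is a linear combination of the coordinates of $\pi\varepsilon_0$.

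In case (b), the first-order condition for the convex function $L_n$ provides vectors $\hat s_t$ in the unit ball, equal to $S(\hat r_t)$ when $\hat r_t\ne0$, with
$$\sum_t(v^\top x_t)\hat s_t=0\quad\text{for all }v\in\mathcal U.\tag{S13}$$
Otherwise let $\hat s_t=S(\hat r_t)$.

Put $U_t=\hat s_t-S_t$, $b_t=\varepsilon_t-\hat r_t$ and $\dot S_t=(I-S_t\otimes S_t)/\|\varepsilon_t\|$. By Taylor's formula when $\|b_t\|\le\|\varepsilon_t\|/2$, and by boundedness otherwise,
$$\|U_t\|\le C\min\Big(1,\frac{\|b_t\|}{\|\varepsilon_t\|}\Big),\qquad\|U_t+\dot S_tb_t\|\le C\frac{\|b_t\|^2}{\|\varepsilon_t\|^2}.\tag{S14}$$

*Step 1: small innovations.* By (S8) and (S9), for large $n$, with probability at least $1-9\eta$ we have $\|b_t\|\le C\tau_t$ for all $t$, where $\tau_t=\|\zeta_t\|+\gamma^t$.

Let $a_t\ge0$ be a stationary, square integrable function of $\{\varepsilon_s\}_{s<t}$, and let $\chi_\epsilon(e)=\|e\|^{-1}\mathbb 1\{\|e\|<\epsilon\}$. Both $\tau_t$ and $a_t$ are predictable, so by (S1),
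$$\mathbb E_*\sum_t\tau_ta_t\chi_\epsilon(\varepsilon_t)\le\Big(\frac1{\delta n}\sum_{s\le N}\chi_\epsilon(\varepsilon_s)\Big)\,\mathbb E_*\sum_t\tau_ta_t.$$
The second factor has expectation $O(\sqrt n)$. By Assumption 5, the expectation of the first tends to zero with $\epsilon$, uniformly in $n$. Since $\eta$ is arbitrary, Markov's inequality gives, for every $c>0$,
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}P\Big(\sum_t\|b_t\|a_t\chi_\epsilon(\varepsilon_t)>c\sqrt n\Big)=0.\tag{S15}$$

Together with (1), this yields $\sum_t\min(1,\|b_t\|^2/\|\varepsilon_t\|^2)=o_P(\sqrt n)$. Hence both $\sum_t\|U_t\|^2$ and the number of zero residuals are $o_P(\sqrt n)$. This proves the consistency of $\hat C_P$, and shows that
$$n\hat\rho_h=\sum_t\langle S_t,S_{t-h}\rangle+\sum_t\langle U_t,S_{t-h}+S_{t+h}\rangle+o_P(\sqrt n).\tag{S16}$$

*Step 2: the part orthogonal to the tame regressors.* Let $\psi_t=S_{t-h}-Z_{t,h}+S_{t+h}$. We claim that
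$$\sum_t\langle U_t,\psi_t\rangle=o_P(\sqrt n).\tag{S17}$$
Take $a_t=2+\|Z_{t,h}\|\ge\|\psi_t\|$. By (S14) and (S15), we may discard the times with $\|\varepsilon_t\|<\epsilon$. At the other times we may replace $U_t$ by $-\dot S_tb_t$, at a total cost of at most
$$C\epsilon^{-2}\max_ta_t\sum_t\|b_t\|^2=o_P(\sqrt n).$$
It thus suffices to show that $\sum_t\langle b_t,f_t\rangle=o_P(\sqrt n)$, where $f_t=\mathbb 1\{\|\varepsilon_t\|\ge\epsilon\}\dot S_t\psi_t$.

This $f_t$ satisfies the hypotheses of Lemma 4. Indeed, $\varepsilon_t$ and $\varepsilon_{t+h}$ are independent of each other and of the past, $S_{t+h}$ is centred, and $S_{t-h}-Z_{t,h}$ is centred and orthogonal to $y_t(v)$ for every tame $v\in\mathcal U$.

Let $f^{(j)}=(f_{t+j}\mathbb 1\{t+j\le n\})_{t\le n}$. By (S8),
$$\Big|\sum_t\langle b_t,f_t\rangle\Big|\le K\,\|(\hat\vartheta-\vartheta)G_n^{1/2}\|_2\sum_{j\ge0}\gamma^j\|\Pi f^{(j)}\|+O_P(1).$$
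In case (b) only the term $j=0$ is needed, and Lemma 4 applies to it. In case (a), $f_t$ is bounded and Lemma 4 applies to each of its shifts, so the series is $o_P(\sqrt n)$ by dominated convergence. With (5), this proves (S17).

*Step 3: the tame part, in case (b).* Let $A_0$ be the companion block of $A$, obtained by deleting the intercept coordinate. With that coordinate deleted, the tame vectors form an $A_0^\top$-invariant subspace. By Assumption 4, $|v|=(\mathbb Ey_0(v)^2)^{1/2}$ is a norm on it. For each $v$ in this subspace, $|(A_0^\top)^jv|^2$ is the tail of a convergent series. So $A_0^\top$ has spectral radius less than one there, and $(A_0^\top)^jv$ decays geometrically.

Iterating (3) now shows that, for each tame $v$, there is a constant $c_v$ with
$$\sum_{t\ge1}|v^\top x_t-c_v-y_t(v)|<\infty\quad\text{almost surely}.$$
The intercept belongs to $\mathcal U$. Hence $(Z_{t,h})_t$ lies in the range of $\Pi$, up to an error with summable norms. By (S13), $\sum_t\langle\hat s_t,Z_{t,h}\rangle=O_P(1)$, that is,
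$$\sum_t\langle U_t,Z_{t,h}\rangle=-\sum_t\langle S_t,Z_{t,h}\rangle+O_P(1).\tag{S18}$$

*Step 4: the limit.* In both cases, (S16)–(S18) give
$$\sqrt n\,\hat\rho_h=\frac1{\sqrt n}\sum_t\langle S_t,S_{t-h}-Z_{t,h}\rangle+o_P(1).$$
The summands are stationary, ergodic, square integrable martingale differences in the natural filtration of the innovations. Normalized sums of such variables are asymptotically normal, with the variance of one summand (Billingsley, 1961). By the Cramér–Wold device, the joint limit is normal with covariances
$$\mathbb E\langle S_{-h}-Z_{0,h},\,C_P(S_{-k}-Z_{0,k})\rangle=\|C_P\|_2^2\,\mathbb 1\{h=k\}-\Omega_{hk},$$
where $\Omega=0$ in case (a).

Finally, in case (b), $(\hat Z_{t,h})_t=\Pi(S(\hat r_{t-h}))_t$. Step 1 lets us replace $S(\hat r_{t-h})$ by $S_{t-h}$, Lemma 4 removes $S_{t-h}-Z_{t,h}$, and Step 3 shows that $\Pi$ fixes $(Z_{t,h})_t$ up to $O_P(1)$. Thus $\sum_t\|\hat Z_{t,h}-Z_{t,h}\|^2=o_P(n)$, and $\hat\Omega\to\Omega$ in probability by the ergodic theorem. $\square$
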